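\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfq}{\mathbf{q}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfT}{\mathbf{T}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The elliptic multi-species spin glass on the Nishimori line by a single Gaussian comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

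\begin{abstract}
We give a short, self-contained proof of the formula of Alberici, Camilli, Contucci and Mingione for the pressure of the multi-species Sherrington--Kirkpatrick model on the Nishimori line, under their hypothesis that the interaction matrix is positive semi-definite. Both bounds come from one comparison with a system of independent spins, applied to a moment of order below one and to a moment of order above one. No self-averaging of the order parameter or of the pressure is needed, and the finite-size error is explicit.
\end{abstract}

\textbf{keywords}: Multi-species spin glass, Nishimori line, Kahane's inequality, fractional moments

\section{Introduction}
This paper concerns the Sherrington--Kirkpatrick (SK) model with $K$ species of Ising spins in which every Gaussian coupling and field has its mean equal to its variance. This condition defines the Nishimori line \cite{Nishimori}. Alberici, Camilli, Contucci and Mingione \cite{ACCM} proved that in the elliptic case, that is, for a positive semi-definite interaction matrix, the limiting pressure is the supremum of an explicit function of $K$ variables. They use the adaptive interpolation of Barbier and Macris \cite{BM}, and most of the work goes into showing that the magnetization of a perturbed model concentrates.

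For one species the formula has been obtained in many ways, often in the language of the spiked Wigner model \cite{KM,DAM,LM,BM,Mourrat}. Block-structured versions of that model are solved in \cite{BR,GKKZ}. The simplest proof we know, and the closest to ours, is the one-species proof of El Alaoui and Krzakala \cite{EK}. Their lower bound, taken from \cite{KXZ}, is an interpolation of Guerra's type \cite{Guerra} combined with the Nishimori identities. For the upper bound they split the configurations according to the overlap with the signal, which is the magnetization in our setting. They then use Gaussian concentration to exchange the maximum over these sectors with the disorder average, and run a second interpolation inside each sector. The same splitting, again with concentration, appears in Chen's work on the SK model with a ferromagnetic interaction \cite{Chen}.

Our result is a new proof of the theorem of \cite{ACCM}, restated below as Theorem \ref{thm}. We keep the sectors of \cite{Chen,EK}, but replace $\E\log Z_N$ by the moment $\E Z_N^\theta$ with $0<\theta\le1$. On the Nishimori line this is also a moment of order $1+\theta$ of the centered model. Since $w^\theta$ is concave and $w^{1+\theta}$ is convex, one inequality between covariances then gives bounds in opposite directions (Proposition \ref{prop}): for an explicit one-body function $\varphi_\theta$,
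\[
\E\big[(\text{the part of $Z_N$ with magnetization }\bfx)^\theta\big]\;\le\; e^{\theta N\varphi_\theta(\bfx)}\;\le\;\E\big[Z_N^\theta\big],\qquad \bfx\in\mathbb{R}^K_{\ge0}.
\]
The sectors are added up by $(a+b)^\theta\le a^\theta+b^\theta$, and the theorem follows as $\theta\to0$. The argument involves no Gibbs averages, no identities or inequalities between correlation functions, and no concentration estimate for the interacting system.

The tools are classical. The comparison is Kahane's convexity inequality \cite{Kahane}, used with Guerra's linearization of the covariance \cite{Guerra}. Interpolation for real moments of the SK partition function, on both sides of the exponent one, is due to Talagrand \cite{Talagrand}. The fact that the Nishimori line adds one replica is well known in physics (see e.g.\ \cite{GHLM,LH}), and subadditivity of fractional powers is a standard device for disordered systems (see e.g.\ \cite{DGLT}). What we have not found in the literature is their combination into the two-sided bound above.

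Section \ref{sec2} defines the model and proves the identity between moments. Section \ref{sec3} contains the comparison with independent spins. In Section \ref{sec4} we deduce the variational formula and its stationary condition. The last section compares the proof with earlier ones and states its limits.

\section{Definitions and basic properties}\label{sec2}
We use the notation of \cite{ACCM}. A set of $N$ sites is divided into non-empty species $\Lambda_1,\dots,\Lambda_K$ of sizes $N_r=\alpha_rN$, and the form factors $\alpha_r$ stay fixed as $N\to\infty$. For $\sigma\in\Sigma_N:=\{-1,1\}^N$ the Hamiltonian is
\begin{equation}\label{H}
H_N(\sigma):=-\sum_{r,s=1}^K\sum_{(i,j)\in\Lambda_r\times\Lambda_s}\tilde J^{rs}_{ij}\sigma_i\sigma_j-\sum_{r=1}^K\sum_{i\in\Lambda_r}\tilde h^r_i\sigma_i ,
\end{equation}
where the variables $\tilde J^{rs}_{ij}\sim\mathcal N\big(\frac{\mu_{rs}}{2N},\frac{\mu_{rs}}{2N}\big)$ and $\tilde h^r_i\sim\mathcal N(h_r,h_r)$ are all independent, $\mu_{rs}=\mu_{sr}\ge0$ and $h_r\ge0$. The partition function and the quenched pressure are
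\[
Z_N:=\sum_{\sigma\in\Sigma_N}e^{-H_N(\sigma)},\qquad \bar p_N(\mu,h):=\frac1N\E\log Z_N .
\]
Let $(\cdot,\cdot)$ be the scalar product of $\mathbb R^K$, let $\one:=(1,\dots,1)$, and put
\[
\Delta:=(\alpha_r\mu_{rs}\alpha_s)_{r,s\le K},\qquad \hat\alpha:=\operatorname{diag}(\alpha_1,\dots,\alpha_K),\qquad \bfh:=(h_r)_{r\le K}.
\]
We write $\Delta\ge0$ when $\Delta$ is positive semi-definite. The magnetization $\bfm(\sigma)$ and the overlap $\bfq(\sigma,\tau)$ are the vectors with components
\[
m_r(\sigma):=\frac1{N_r}\sum_{i\in\Lambda_r}\sigma_i,\qquad q_r(\sigma,\tau):=\frac1{N_r}\sum_{i\in\Lambda_r}\sigma_i\tau_i .
\]
For each $\tau\in\Sigma_N$ the gauge transformation $\sigma\mapsto\tau\sigma:=(\tau_i\sigma_i)_i$ preserves all overlaps. Throughout, $\E A^n$ means $\E[A^n]$.

\begin{definition}
A Gaussian vector $X=(X_\sigma)_{\sigma\in\Sigma_N}$ is a \emph{Nishimori family with profile} $\zeta:\mathbb R^K\to\mathbb R$ if, for all $\sigma,\tau$,
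\[
\E X_\sigma=N\zeta(\bfm(\sigma)),\qquad \Cov(X_\sigma,X_\tau)=N\zeta(\bfq(\sigma,\tau)).
\]
\end{definition}
For such a family
\begin{equation}\label{mean}
\E e^{X_\sigma}=\exp\Big(N\zeta(\bfm(\sigma))+\frac N2\zeta(\one)\Big).
\end{equation}
Summing the means and the variances in \eqref{H} shows that $-H_N$ is a Nishimori family with profile
\begin{equation}\label{xi}
\xi(\bfm):=\frac12(\bfm,\Delta\bfm)+(\hat\alpha\bfh,\bfm).
\end{equation}

\subsection{A Nishimori identity for moments}
For a Gaussian vector $X$ indexed by $\Sigma_N$ and a non-empty $S\subseteq\Sigma_N$, set
\[
W_S(X):=\sum_{\sigma\in S}\frac{e^{X_\sigma}}{\E e^{X_\sigma}},\qquad W(X):=W_{\Sigma_N}(X).
\]
The terms of these sums do not change if $X$ is replaced by $X-\E X$.

\begin{lemma}[One more replica]\label{gauge}
If $X$ is a Nishimori family with profile $\zeta$ and $\theta>0$, then
\[
\E\Big(\sum_{\sigma\in\Sigma_N} e^{X_\sigma}\Big)^\theta=2^{-N}e^{\theta N\zeta(\one)/2}\;\E W(X)^{1+\theta}.
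\]
\end{lemma}

\begin{proof}
Let $u_\sigma:=e^{X_\sigma}/\E e^{X_\sigma}$, and let $\sigma^+$ be the configuration with all spins equal to $1$. The law of $(u_\sigma)_\sigma$ depends only on the covariance of $X$, so it is gauge invariant. Hence
\[
\E W(X)^{1+\theta}=\sum_{\tau\in\Sigma_N}\E\big[u_\tau W(X)^\theta\big]=2^N\,\E\big[u_{\sigma^+}W(X)^\theta\big].
\]
Tilting a Gaussian law by the density $u_{\sigma^+}$ amounts to adding to each $X_\sigma$ the constant $\Cov(X_\sigma,X_{\sigma^+})=N\zeta(\bfm(\sigma))$. By \eqref{mean}, this shift turns $W(X)$ into $e^{-N\zeta(\one)/2}\sum_\sigma e^{X_\sigma}$.
\end{proof}

\section{Gaussian comparison and moment bounds}\label{sec3}
We need Kahane's inequality \cite{Kahane} only for powers, and we include its usual proof.

\begin{lemma}[Kahane's inequality]\label{kahane}
Let $X,Y$ be Gaussian vectors such that
\[
D_{\sigma\tau}:=\Cov(X_\sigma,X_\tau)-\Cov(Y_\sigma,Y_\tau)\ge0\qquad\text{for all }\sigma,\tau\in S.
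\]
Then $\E W_S(X)^n\ge\E W_S(Y)^n$ for $n\ge1$, and $\E W_S(X)^n\le\E W_S(Y)^n$ for $0<n\le1$.
\end{lemma}

\begin{proof}
We may take $X$ and $Y$ centered and independent. Put $G:=\sqrt t\,X+\sqrt{1-t}\,Y$, $u_\sigma:=e^{G_\sigma}/\E e^{G_\sigma}$ and $w:=\sum_{\sigma\in S}u_\sigma$. For $0<t<1$ the $t$-derivative $\dot G$ satisfies $\E[\dot G_\sigma G_\tau]=D_{\sigma\tau}/2$, so Gaussian integration by parts gives
\[
\frac{d}{dt}\E w^n=n\sum_{\sigma\in S}\E\Big[w^{n-1}u_\sigma\Big(\dot G_\sigma-\frac{D_{\sigma\sigma}}2\Big)\Big]
=\frac{n(n-1)}2\sum_{\sigma,\tau\in S}D_{\sigma\tau}\,\E\big[w^{n-2}u_\sigma u_\tau\big].
\]
Both steps are justified because the integrands grow at most exponentially in $(X,Y)$. The last sum is non-negative, and we integrate over $t\in[0,1]$.
\end{proof}

For $\bfx\in\mathbb R^K$ define the sector of magnetization $\bfx$ and its partition function by
\[
S_\bfx:=\{\sigma\in\Sigma_N:\bfm(\sigma)=\bfx\},\qquad Z_N(\bfx):=\sum_{\sigma\in S_\bfx}e^{-H_N(\sigma)},
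\]
an empty sum being zero. With $z\sim\mathcal N(0,1)$, $Q\ge0$ and $\theta>0$, let
\[
\psi(Q):=\E\log2\cosh(z\sqrt Q+Q),\qquad \psi_\theta(Q):=\frac1\theta\log\E\big(2\cosh(z\sqrt Q+Q)\big)^\theta .
\]
For $\bfx\in\mathbb R^K_{\ge0}$ the vector $\bfQ(\bfx):=\hat\alpha^{-1}\Delta\bfx+\bfh$ has non-negative components, and we set
\begin{equation}\label{phi}
\varphi_\theta(\bfx):=\frac{(\one-\bfx,\Delta(\one-\bfx))}4-\Big(1+\frac\theta2\Big)\frac{(\bfx,\Delta\bfx)}2+\sum_{r=1}^K\alpha_r\psi_\theta(Q_r(\bfx)).
\end{equation}

\begin{proposition}[Two-sided bound]\label{prop}
If $\Delta\ge0$, then for every $N$, every $\bfx\in\mathbb R^K_{\ge0}$ and every $\theta\in(0,1]$,
\begin{equation}\label{sandwich}
\E Z_N(\bfx)^\theta\;\le\;e^{\theta N\varphi_\theta(\bfx)}\;\le\;\E Z_N^\theta .
\end{equation}
\end{proposition}

\begin{proof}
Let $c:=\frac12(\bfx,\Delta\bfx)$. Take $g\sim\mathcal N(Nc,Nc)$ and, for $i\in\Lambda_r$, $y_i\sim\mathcal N(Q_r(\bfx),Q_r(\bfx))$, independent of each other and of $H_N$. Then
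\[
X_\sigma:=-H_N(\sigma)+g,\qquad Y_\sigma:=\sum_iy_i\sigma_i
\]
are Nishimori families, with profiles $\zeta(\bfm)=\xi(\bfm)+c$ and $\eta(\bfm)=(\Delta\bfx+\hat\alpha\bfh,\bfm)$. Since
\begin{equation}\label{tangent}
\zeta(\bfm)-\eta(\bfm)=\frac12(\bfm-\bfx,\Delta(\bfm-\bfx))\ge0\qquad\text{for all }\bfm\in\mathbb R^K,
\end{equation}
Lemma \ref{kahane} applies to $X$ and $Y$. Let $d:=\frac12(\zeta(\one)-\eta(\one))=\frac14(\one-\bfx,\Delta(\one-\bfx))$. We claim that
\begin{equation}\label{chain}
\E\Big(\sum_{\sigma\in S_\bfx}e^{X_\sigma}\Big)^\theta\;\le\;e^{\theta Nd}\,\E\Big(\sum_{\sigma\in\Sigma_N}e^{Y_\sigma}\Big)^\theta\;\le\;\E\Big(\sum_{\sigma\in\Sigma_N}e^{X_\sigma}\Big)^\theta .
\end{equation}

The second inequality is Lemma \ref{kahane} with $S=\Sigma_N$ and $n=1+\theta$, with both sides rewritten by Lemma \ref{gauge}.

For the first we may assume $S_\bfx\neq\emptyset$. By \eqref{mean}, $\E e^{X_\sigma}$ and $\E e^{Y_\sigma}$ are constant on $S_\bfx$, and their ratio is $e^{Nd}$ because $\zeta(\bfx)=\eta(\bfx)$. So Lemma \ref{kahane} with $S=S_\bfx$ and $n=\theta$ bounds the left side by $e^{\theta Nd}\,\E(\sum_{\sigma\in S_\bfx}e^{Y_\sigma})^\theta$, and we extend this sum to all of $\Sigma_N$.

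Finally, the sum in the middle of \eqref{chain} is $\prod_i2\cosh y_i$, whose moment of order $\theta$ is $\exp\big(\theta N\sum_r\alpha_r\psi_\theta(Q_r(\bfx))\big)$. Dividing \eqref{chain} by $\E e^{\theta g}=e^{\theta N(1+\theta/2)c}$ gives \eqref{sandwich}.
\end{proof}

\section{Solution of the model}\label{sec4}
The following is the main theorem of \cite{ACCM}, together with a finite-size estimate.

\begin{theorem}[Thermodynamic limit]\label{thm}
Consider the model \eqref{H} with $\Delta\ge0$, and for $\bfx\in\mathbb R^K_{\ge0}$ let
\begin{equation}\label{pvar}
\bar p(\mu,h;\bfx):=\frac{(\one-\bfx,\Delta(\one-\bfx))}4-\frac{(\bfx,\Delta\bfx)}2+\sum_{r=1}^K\alpha_r\psi\big((\hat\alpha^{-1}\Delta\bfx+\bfh)_r\big).
\end{equation}
Then $\bar p(\mu,h):=\lim_{N\to\infty}\bar p_N(\mu,h)$ exists and
\begin{equation}\label{formula}
\bar p(\mu,h)=\sup_{\bfx\in\mathbb R^K_{\ge0}}\bar p(\mu,h;\bfx).
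\end{equation}
More precisely, with $C:=(\one,\Delta\one)+(\hat\alpha\bfh,\one)$, for every $N$,
\begin{equation}\label{rate}
0\le\bar p_N(\mu,h)-\bar p(\mu,h)\le\delta_N:=(C+K)\sqrt{\frac{\log(N+1)}N}\,.
\end{equation}
The supremum is attained in $[0,1]^K$. The gradient of \eqref{pvar} vanishes at $\bfx$ if and only if
\begin{equation}\label{stat}
\bfx-\E\tanh\Big(z\sqrt{\hat\alpha^{-1}\Delta\bfx+\bfh}+\hat\alpha^{-1}\Delta\bfx+\bfh\Big)\in\operatorname{Ker}\Delta ,
\end{equation}
where $z\sim\mathcal N(0,1)$ and functions act componentwise. Every maximizer satisfies \eqref{stat}.
\end{theorem}

\begin{proof}
Each half of \eqref{sandwich} gives one bound.

\paragraph{Lower bound.} Fix $N$ and $\bfx\in\mathbb R^K_{\ge0}$. If a random variable $A$ has all exponential moments, then $\theta^{-1}\log\E e^{\theta A}\to\E A$ as $\theta\to0$. In particular $\psi_\theta\to\psi$. Letting $\theta\to0$ in $\varphi_\theta(\bfx)\le(\theta N)^{-1}\log\E Z_N^\theta$, we get
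\begin{equation}\label{lower}
\bar p(\mu,h;\bfx)\le\bar p_N(\mu,h).
\end{equation}

\paragraph{Upper bound.} The magnetization takes at most $(N+1)^K$ values. Let $\bfm$ be one of them. As in \cite{EK}, we use the trial point $|\bfm|:=(|m_r|)_{r\le K}\in[0,1]^K$. Flipping all spins of the species with $m_r<0$ maps $S_\bfm$ onto $S_{|\bfm|}$ and preserves the covariance of $H_N$. It changes the mean of $-H_N$ from $N\xi(\bfm)$ to $N\xi(|\bfm|)$, which is at least as large because the coefficients of $\xi$ are non-negative. Thus $\E Z_N(\bfm)^\theta\le\E Z_N(|\bfm|)^\theta$. For $\theta\in(0,1]$, Jensen's inequality, the subadditivity of $w\mapsto w^\theta$ and \eqref{sandwich} now give
\begin{equation}\label{sum}
e^{\theta N\bar p_N(\mu,h)}\le\E Z_N^\theta\le\sum_\bfm\E Z_N(\bfm)^\theta\le\sum_\bfm e^{\theta N\varphi_\theta(|\bfm|)} .
\end{equation}

It remains to compare $\psi_\theta$ with $\psi$, which is a question about one spin. The function $f(z):=\log2\cosh(z\sqrt Q+Q)$ is $\sqrt Q$-Lipschitz. If $z'$ is an independent copy of $z$, then by Jensen's inequality and symmetry
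\[
\E e^{\theta(f(z)-\E f(z))}\le\E\cosh\big(\theta(f(z)-f(z'))\big)\le\E\cosh\big(\theta\sqrt Q\,(z-z')\big)=e^{\theta^2Q}.
\]
This says that $\psi_\theta(Q)\le\psi(Q)+\theta Q$. For $\bfx\in[0,1]^K$ we have $\sum_r\alpha_rQ_r(\bfx)\le C$, and therefore $\varphi_\theta(\bfx)\le\bar p(\mu,h;\bfx)+\theta C$. So \eqref{sum} yields
\begin{equation}\label{upper}
\bar p_N(\mu,h)\le\max_{\bfx\in[0,1]^K}\bar p(\mu,h;\bfx)+\theta C+\frac{K\log(N+1)}{\theta N}.
\end{equation}
For $\theta=\sqrt{\log(N+1)/N}\le1$ the last two terms add up to $\delta_N$. Together with \eqref{lower}, this proves \eqref{formula} and \eqref{rate}, and shows that the supremum equals the maximum over $[0,1]^K$.

\paragraph{Stationary condition.} Let $Q>0$ and $y:=z\sqrt Q+Q$. The density of $y$ is $e^y$ times an even function, while $e^y(\tanh y-\tanh^2y)=\sinh y/\cosh^2y$ is odd. Hence $\E\tanh y=\E\tanh^2y\ge0$, and integration by parts gives
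\[
\psi'(Q)=\E\tanh y+\frac12\E[1-\tanh^2y]=\frac12(1+\E\tanh y).
\]
By continuity this also holds for the right derivative at $Q=0$. Denote the expectation in \eqref{stat} by $\bfT(\bfx)\in\mathbb R^K_{\ge0}$, and put $\bfv:=\bfT(\bfx)-\bfx$. Then
\[
\nabla_\bfx\bar p(\mu,h;\bfx)=-\frac12\Delta(\one-\bfx)-\Delta\bfx+\frac12\Delta(\one+\bfT(\bfx))=\frac12\Delta\bfv ,
\]
which is zero if and only if \eqref{stat} holds. Now let $\bfx$ be a maximizer, possibly on the boundary. The segment from $\bfx$ to $\bfT(\bfx)$ lies in $\mathbb R^K_{\ge0}$, so the derivative at $\bfx$ along it, $\frac12(\bfv,\Delta\bfv)$, is at most $0$. Since $\Delta\ge0$, this forces $\Delta\bfv=0$.
\end{proof}

\begin{remark}
The bounds \eqref{lower} and \eqref{upper} hold at each size, and \eqref{pvar} is jointly continuous in $\bfx$ and the form factors. So, for positive semi-definite $\mu$, formula \eqref{formula} also holds if we only assume $N_r/N\to\alpha_r>0$.
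\end{remark}

\begin{remark}
Concentration of the order parameter can be read off afterwards. Let $\Delta\ge0$, let $\langle\cdot\rangle_N$ be the Gibbs average for $H_N$, and put $I(\bfm):=\bar p(\mu,h)-\bar p(\mu,h;|\bfm|)\ge0$. Repeating \eqref{sum} and \eqref{upper} for $\tilde Z_N:=\sum_\bfm e^{NI(\bfm)}Z_N(\bfm)$ gives $N^{-1}\E\log\tilde Z_N\le\bar p(\mu,h)+\delta_N$. By Jensen's inequality and \eqref{rate},
\[
\E\big\langle I(\bfm(\sigma))\big\rangle_N\le\frac1N\E\log\frac{\tilde Z_N}{Z_N}\le\delta_N .
\]
Since $I$ is continuous on $[-1,1]^K$, the distance from $|\bfm(\sigma)|$ to the set of maximizers of \eqref{pvar} tends to zero in probability under $\E\langle\cdot\rangle_N$.
\end{remark}

\section{Perspectives and conclusions}
At $\theta=1$, Proposition \ref{prop} is the familiar pair of bounds that solves the Curie--Weiss model: a convex energy lies above its tangent plane and agrees with it on one sector. Lemmas \ref{gauge} and \ref{kahane} show that on the Nishimori line both bounds persist for all $\theta\in(0,1]$, and so reach the quenched pressure. In terms of inference, $2^{-N}W(-H_N)$ is the likelihood ratio of the associated spiked model, evaluated on pure noise. The proof estimates the R\'enyi divergence of order $1+\theta$ between the two models and lets the order tend to one.

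Compared with \cite{ACCM}, we need no perturbation, no differential equation for the interpolating path, no Jacobian estimate, no correlation inequalities and neither of the two concentration results. The proof in \cite{EK} covers general bounded priors, which accounts for part of its length. Even for Ising spins, however, it uses two different interpolating Hamiltonians, the Nishimori identities along the first of them, and the Gaussian concentration theorem followed by a maximal inequality. Here these are replaced by the single comparison \eqref{tangent}, one Gaussian shift and the subadditivity of $w^\theta$.

In the proof of \eqref{formula} ellipticity enters only through \eqref{tangent}, but both bounds rely on it. The argument therefore does not cover non-elliptic models such as the deep Boltzmann machine solved in \cite{DBM}. The separate concentration lemma of \cite{ACCM} for the perturbed model, which does not require $\Delta\ge0$, is neither used nor reproved here.

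\end{document}
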